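# Sampling a Probabilistic Circuit at Any Temperature, and an Approximation Scheme for Its Most Probable String

Claude

*Autonomous unpublished manuscript*

**Abstract**

Probabilistic circuits are generative models from which exact samples are easy to draw. They include hidden Markov models and probabilistic context-free grammars. Changing the temperature of such a model $p$ means passing to the distribution proportional to $p^h$, for which exact inference is in general intractable. We show that for every fixed real $h\ge0$, a particle algorithm approximately samples this distribution and estimates its normalising constant in polynomial time, on every smooth decomposable circuit. Taking $h$ large gives a randomised polynomial-time approximation scheme for the negative log-probability of the most probable string. Every $h<0$ is NP-hard, and under Gap-ETH the exponents in our running times are optimal up to a constant factor.

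## 1. Introduction

A probabilistic circuit, or sum-product network, builds a distribution $p$ on strings from mixtures and independent products (Poon and Domingos, 2011). Hidden Markov models (HMMs) have this form, as do probabilistic context-free grammars (PCFGs) on strings of a given length. Probabilities, marginals and samples can all be computed exactly in polynomial time.

Finding a string of maximum probability $p^*$, known as MAP inference, is much harder. It is NP-hard for grammars and HMMs (Casacuberta and de la Higuera, 2000; Lyngsø and Pedersen, 2002). For circuits of input size $s$, it is NP-hard to approximate $p^*$ within a factor $2^{s^\theta}$ for any $\theta<1$, and the max-product algorithm guarantees only a factor exponential in $s$ (Conaty et al., 2017; Mei et al., 2018). These results leave undecided how well the usual loss, $-\log p$, can be minimised.

A classical way to move from sampling towards maximising is to sample from $\pi_h\propto p^h$ (Doucet et al., 2002). Its normalising constant also gives the Rényi entropy of order $h$. Vergari et al. (2021) give exact algorithms in two cases. One is deterministic circuits, whose mixture components have disjoint supports. The other is integer $h$ on structured circuits such as HMMs, whose products all follow one fixed hierarchy of splits of the variables. They prove hardness results for exact computation when these conditions are dropped. General circuits and ambiguous grammars satisfy neither condition.

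Interest in $\pi_h$ has grown since Karan and Du (2025) used it to improve the reasoning of language models. It differs from applying a temperature to each token, and several approximate samplers have been proposed (Ji et al., 2026; Zhou et al., 2026). For integer $h$, the cost of sampling $\pi_h$ exactly from samples of $p$ is the time to see an $h$-fold collision (arXiv:2612.47133), which can be exponential in the length.

The work closest to ours concerns $h=0$, where the task is to count and uniformly sample the support. Gore et al. (1997) did this for grammars in quasi-polynomial time. Polynomial time was reached by Arenas et al. (2021) for automata, and by Meel and de Colnet (2024) for grammars and decomposable circuits. To our knowledge, no polynomial-time approximation was known on general circuits for any $h\notin\{0,1\}$, including $h=2$. In this paper we determine for every real $h$ whether one exists, and we derive an approximation scheme for MAP.

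We first fix notation and describe the algorithm, and then state the results.

### 1.1 Notation and assumptions

Strings have $n$ coordinates in a finite alphabet $\Sigma$. A *circuit* is a directed acyclic graph with $S\ge2$ gates, all reachable from one root. Each gate $g$ has a nonempty set of coordinates, called its *scope*, and computes a function $f_g\ge0$ of them. There are three kinds of gate.

- An input gate has scope $\{i\}$ and computes $\mathbf 1[z_i=\sigma]$ for some $\sigma\in\Sigma$.
- A sum gate computes $af_u+bf_v$ with $a,b>0$. Its children $u,v$ have the same scope as the gate, and $u=v$ is allowed.
- A product gate computes $f_uf_v$. Its scope is the disjoint union of the scopes of its children.

These are the usual conditions of smoothness and decomposability. Gates with more children can be split into binary ones. The root has scope $\{1,\dots,n\}$ and computes $f$, and the model is $p=f/\sum_zf(z)$. We have $n\le S$ and may assume $2\le|\Sigma|\le S$.

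A sum containing a power of a function runs only over points where that function is positive. We write:

- $Z=\sum_zf(z)^h$, and $\pi_h(z)=f(z)^h/Z$ on the support of $f$;
- $p^*=\max_zp(z)$;
- $m=\max(2,h)$;
- $d_{TV}$ for total variation distance.

Arithmetic operations, powers and uniform random draws each count as one step. Finite precision is discussed after the proof.

### 1.2 Resampling with parameter h

The algorithm replaces each $f_g$ by a random function $\tilde f_g$ supported on at most $N$ strings, called particles. Order the gates $g_1,\dots,g_S$ with children before parents, and give each gate its own independent random seed. At gate $g$, do the following.

1. Form $\bar f_g$. It equals $f_g$ at an input, $a\tilde f_u+b\tilde f_v$ at a sum, and $\tilde f_u\tilde f_v$ at a product.

2. Using the exact function $f_g$, define
$$\hat Z_g=\sum_x\bar f_g(x)f_g(x)^{h-1},\qquad q_g(x)=\frac{\bar f_g(x)f_g(x)^{h-1}}{\hat Z_g}.$$

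3. Draw $X_1,\dots,X_N$ independently from $q_g$, and set
$$\tilde f_g(x)=\hat Z_g\,f_g(x)^{1-h}\,\frac{\#\{j:X_j=x\}}{N}.$$

The output is the root's estimate $\hat Z$ and the root's first particle $X$.

At a product gate, $\hat Z_g=\hat Z_u\hat Z_v$, and a draw from $q_g$ joins a uniformly chosen particle of $u$ to an independently chosen particle of $v$. At a sum gate there are at most $2N$ candidates, and each can be evaluated in $O(S)$ steps. The whole algorithm therefore takes $O(S^2N)$ steps.

Keeping a reusable sample at every gate is the strategy of Arenas et al. and of Meel and de Colnet. The two updates resemble those of the marginal particle filter (Klaas et al., 2005) and of divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017). What we add is an error bound for the weights above that holds for every circuit and every $h\ge0$.

### 1.3 Main results

**Theorem 1.** Let $h\ge0$, $\varepsilon\in(0,1)$ and $N=\lceil(3S/\varepsilon)^m\rceil$. On every circuit, the algorithm satisfies
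$$E\hat Z=Z,\qquad E|\hat Z-Z|\le\varepsilon Z,\qquad d_{TV}(\mathrm{law}(X),\pi_h)\le\varepsilon/2.$$
Moreover, for every $\delta\in(0,1)$, one can sample within total variation distance $\delta$ of $\pi_h$ in $S^{O(m)}\log^2(2/\delta)$ steps.

**Theorem 2.** For $\varepsilon,\delta\in(0,1)$, there is an algorithm taking $O\big(S^2(6S)^{1+2/\varepsilon}\log(2/\delta)\big)$ steps that returns, with probability at least $1-\delta$, a string $z$ with
$$-\log p(z)\le(1+\varepsilon)(-\log p^*).$$

**Theorem 3.** The following hold already for mixtures of product distributions on $\{0,1\}^n$. Here sampling means sampling $\pi_h$ within distance $1/4$. Estimating means finding $Z$ within a factor 2 with probability at least $3/4$.

(a) For every fixed $h<0$, neither sampling nor estimating is possible in polynomial time, unless NP = RP.

(b) Assume randomised Gap-ETH. There is $\kappa>0$ such that, for every sufficiently large fixed $h$, neither task is possible in time $O(S^{\kappa h})$. Nor can one find, in that time and with probability at least $3/4$, a string satisfying the inequality of Theorem 2 with $\varepsilon=1/h$.

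(c) Let $h>1$. A sampler that sees the model only through next-symbol probabilities at prefixes of its choice needs at least $2^{\lfloor n(1-1/h)\rfloor-2}-1$ queries in the worst case.

**Remark 1.** Unless NP = RP, a fixed exponent is tractable exactly when $h\ge0$. Under Gap-ETH, the best running time is $S^{\Theta(h)}$ for large $h$, and $S^{\Theta(1/\varepsilon)}$ for the MAP scheme. Part (c) shows that no Markov chain or particle method using only next-token probabilities can give Theorem 1. By Lemma 4, Theorems 1 and 2 cover HMMs and PCFGs. They also hold after conditioning on some coordinates and summing out others, so Theorem 2 covers marginal MAP.

## 2. Proof

We replace the gates by their sparse versions one at a time, and measure the effect of each replacement directly at the root. The first phase writes this effect as the error of an average of $N$ independent terms. The second phase bounds a moment of one term.

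For $0\le k\le S$, define a hybrid circuit as follows. Its first $k$ gates hold the functions $f^{(k)}_v=\tilde f_v$. Every later gate computes $f_v^{(k)}$ by its ordinary rule from the hybrid functions of its children. Write $f^{(k)}$ for the function at the root, and put
$$M_k=\sum_zf^{(k)}(z)f(z)^{h-1}.$$
Then $M_0=Z$ and $M_S=\hat Z$. By Lemma 1, $EM_k=Z$ for every $k$.

**Phase 1: the effect of one gate.**

Fix $k$ and let $g=g_k$. Write a full string as $(x,y)$, where $x$ is its part in the scope of $g$.

Consider a path of edges from the root to $g$. At each product gate that it passes through, call the child not taken a *side gate*. Multiply the weights of the sum edges on the path and the functions $f_v$ of its side gates. The result depends only on $y$. Let $c(y)$ be the sum of these products over all paths, and define $\tilde c(y)$ in the same way using $f_v^{(k-1)}$. If $g$ is the root, then $c=\tilde c=1$.

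Lemma 2 gives
$$f(x,y)\ge f_g(x)c(y),\tag{1}$$
$$f^{(k)}(x,y)-f^{(k-1)}(x,y)=\big(\tilde f_g(x)-\bar f_g(x)\big)\tilde c(y),\tag{2}$$
$$E\big[\bar f_g(x)\tilde c(y)\big]=f_g(x)c(y).\tag{3}$$

Condition on the seeds of the first $k-1$ gates. This fixes $\bar f_g$, $\hat Z_g$, $q_g$ and $\tilde c$. For $x$ in the support of $q_g$, define
$$Y(x)=\hat Z_g\,f_g(x)^{1-h}\sum_y\tilde c(y)f(x,y)^{h-1}.$$
By (2) and the definitions of $\tilde f_g$ and $q_g$,
$$M_k-M_{k-1}=\frac1N\sum_{j=1}^NY(X_j)-E_{x\sim q_g}Y(x).\tag{4}$$
Under this conditioning, the $X_j$ are independent with law $q_g$.

**Phase 2: the size of one term.**

Let $D=\{(x,y):f_g(x)c(y)>0\}$. On $D$, define
$$R(x,y)=\frac{f(x,y)}{f_g(x)c(y)}.$$
By (1), $R\ge1$. Also define
$$C=\sum_y\tilde c(y)c(y)^{h-1},\qquad \nu(y)=\frac{\tilde c(y)c(y)^{h-1}}{C},\qquad A=\hat Z_gC.$$
By Lemmas 1 and 2, $C>0$ and the probability measure $q_g\times\nu$ is supported in $D$. Substituting $f=Rf_gc$ in the definition of $Y$ gives
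$$Y(x)=A\,E_{y\sim\nu}\big[R(x,y)^{h-1}\big].\tag{5}$$

We compare $Y$ with
$$B=A\,E_{q_g\times\nu}\big[R^h\big]=\sum_{(x,y)\in D}\frac{\bar f_g(x)\tilde c(y)}{f_g(x)c(y)}\,f(x,y)^h.$$
Since $R\ge1$ and $h\ge0$, we have $A\le B$. Averaging over the earlier seeds and using (3) gives
$$EB=\sum_{(x,y)\in D}f(x,y)^h\le Z.\tag{6}$$

**Different cases of h**

All norms below are taken under $q_g$.

1. Suppose $0\le h\le1$. Then $R^{h-1}\le1$, so (5) gives $0\le Y\le A\le B$. In particular $\|Y\|_2\le B$.

2. Suppose $h>1$, and let $r=h/(h-1)$. Jensen's inequality in (5) gives $Y(x)^r\le A^rE_\nu[R(x,y)^h]$. Therefore
$$\|Y\|_r\le A\,(B/A)^{1/r}\le B.$$
If $h\le2$, then $r\ge2$ and again $\|Y\|_2\le B$. If $h>2$, then $r=m/(m-1)$.

*In every case, $\|Y\|_{m/(m-1)}\le B$.*

**Final error bound**

Apply Lemma 3 to (4), conditionally on the earlier seeds, and then use (6):
$$E|M_k-M_{k-1}|\le3N^{-1/m}EB\le3N^{-1/m}Z.$$
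Summing over the gates,
$$E|\hat Z-Z|\le3SN^{-1/m}Z\le\varepsilon Z.$$

Let $q$ and $\bar f$ denote $q_g$ and $\bar f_g$ at the root. Since $\bar f=f^{(S-1)}$, Lemma 1 gives
$$E[\hat Zq(z)]=E[\bar f(z)]f(z)^{h-1}=f(z)^h$$
on the support of $f$. The law of $X$ is $Eq$. Hence
$$\sum_z\big|Eq(z)-\pi_h(z)\big|=\sum_z\big|E[q(z)(1-\hat Z/Z)]\big|\le E|1-\hat Z/Z|\le\varepsilon.$$
This proves the three displayed claims of Theorem 1.

**Sampling to high accuracy**

We use the rejection method of Jerrum, Valiant and Vazirani (1986). For a prefix $w$, let $Z(w)$ be the sum of $f(z)^h$ over strings beginning with $w$. By Lemma 4, we can detect whether $Z(w)=0$, in which case we set $\hat Z(w)=0$. Otherwise $Z(w)$ is the normalising constant of a circuit with at most $S$ gates.

Put $\eta=1/(10n)$. By Markov's inequality, one run with $\varepsilon=\eta/4$ estimates $Z(w)$ within a factor $1\pm\eta$ with probability at least $3/4$. Let $\hat Z(w)$ be the median of $O(n\log|\Sigma|+\log(2/\delta))$ independent runs. There are at most $2|\Sigma|^n$ prefixes, so with probability at least $1-\delta/2$ all these medians are within a factor $1\pm\eta$. We regard them as drawn in advance, but compute and store each one only when it is needed. Suppose they are all accurate.

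Generate a string symbol by symbol, choosing $\sigma$ after $w$ with probability proportional to $\hat Z(w\sigma)$. The probability $Q(z)$ of the resulting string is known. Since $((1+\eta)/(1-\eta))^n\le e^{2/9}<5/4$,
$$\frac45\le\frac{Q(z)}{\pi_h(z)}\le\frac54.$$
Accept $z$ with probability
$$\frac{f(z)^h}{2\hat Z(\varnothing)Q(z)},$$
capped at 1. For accurate estimates this ratio lies in $[1/3,1]$, so an accepted string has law exactly $\pi_h$.

Stop at the first acceptance, or return an arbitrary string after $\lceil3\ln(2/\delta)\rceil$ rejections. The latter has probability at most $\delta/2$, so the total error is at most $\delta$. Each trial needs $O(n|\Sigma|)$ medians, which gives the stated running time. This completes Theorem 1. ∎

**The most probable string**

Take $h=1+2/\varepsilon$ and $t=(p^*)^{1+\varepsilon}$. Since $\sum_zp(z)=1$ and $\sum_zp(z)^h\ge(p^*)^h$,
$$\pi_h\{z:p(z)<t\}\le\frac{t^{h-1}}{(p^*)^h}=p^*.$$

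In each round, draw one string by Theorem 1 with $N=\lceil(6S)^h\rceil$, and one string from $p$ itself. The first has law within $1/4$ of $\pi_h$, so it satisfies $p(z)\ge t$ with probability at least $3/4-p^*$. The second is a maximiser with probability at least $p^*$. One of these two bounds is at least $3/8$.

Run $\lceil3\ln(1/\delta)\rceil$ independent rounds and return the most probable string seen. It satisfies $p(z)\ge t$ with probability at least $1-\delta$. This proves Theorem 2. ∎

**Lower bounds**

The indicator of a subcube of $\{0,1\}^n$ has a circuit with $O(n)$ gates. A positive combination of such indicators is, after normalisation, a mixture of product distributions.

*(a)* Given a 3-CNF formula on $n$ variables, put
$$f(z)=2^{-\lceil(n+3)/|h|\rceil}+\#\{\text{clauses violated by }z\}.$$
This is a positive combination of subcube indicators. Since $h<0$, a satisfying assignment has $f(z)^h\ge2^{n+3}$, and any other assignment has $f(z)^h\le1$.

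If the formula is satisfiable, then $Z\ge2^{n+3}$ and $\pi_h$ puts mass at least $8/9$ on satisfying assignments. Otherwise $Z\le2^n$. A polynomial-time algorithm for either task would therefore put 3-SAT in BPP, which implies NP = RP.

*(b)* Let $\beta,\gamma$ be the constants in Hypothesis 5, and take a formula as in that hypothesis. Call an assignment *bad* if it violates at least a $\gamma$ fraction of the clauses. We amplify the gap with random tuples, in the manner of Berman and Schnitger (1992). Put
$$k=\left\lceil\frac{n/h+2}{\gamma}\right\rceil,\qquad L=\lceil ne^{\gamma k}\rceil\ge6ne^{n/h}.$$
Draw $L$ independent tuples, each of $k$ independent uniformly chosen clauses. Let $f(z)$ count the tuples whose clauses are all satisfied by $z$. If $f\equiv0$, the formula is unsatisfiable and we are done.

Each tuple involves at most $3k$ variables, so its indicator is a sum of at most $8^k$ subcube indicators. Thus
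$$S=O(nL8^k)=O\big(n^22^{Kn/h}\big),$$
where $K$ depends only on $\gamma$.

For a bad $z$, the variable $f(z)$ is binomial with mean at most $Le^{-\gamma k}\le2n$. Hence $E2^{f(z)}\le e^{2n}$ and $\Pr(f(z)\ge6n)\le e^{2n}2^{-6n}$. By a union bound, with probability at least $1-4^{-n}$,
$$f(z)<6n\le Le^{-n/h}\quad\text{for every bad }z.$$

Assume this event. If the formula is satisfiable, then $\max f=L$. So $Z\ge L^h$, and the bad strings have $\pi_h$-mass at most $(2/e)^n$. Also $p^*\ge2^{-n}$, so any string with $p(z)\ge(p^*)^{1+1/h}$ has $f(z)\ge L2^{-n/h}$ and is not bad. In the other case of Hypothesis 5, every string is bad and $Z\le(2/e)^nL^h$.

Each of the three tasks therefore distinguishes the two cases with probability at least $3/4-o(1)$. Take $\kappa=\beta/(2K)$ and $h\ge1/\kappa$. Building the circuit and running an $O(S^{\kappa h})$ algorithm then takes time $\mathrm{poly}(n)\,2^{\beta n/2}$, contradicting the hypothesis.

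*(c)* Let $k=\lfloor n(1-1/h)\rfloor$. For $u\in\{0,1\}^k$, let $p_u$ emit fair bits, except that it emits 0 after every prefix beginning with $u$. Splitting by the first position of disagreement with $u$ shows that $p_u$ is a mixture of $k+1$ product distributions.

After raising to the power $h$, the string $u0^{n-k}$ has weight $2^{-kh}\ge2^{-n(h-1)}$. All other strings together have weight at most $2^{-n(h-1)}$. A sampler run on $p_u$ must therefore output a string beginning with $u$ with probability at least $1/2-1/4$.

Suppose the sampler makes at most $T$ queries. Until it queries a prefix beginning with $u$, it behaves exactly as it does on the uniform distribution. In the run on the uniform distribution, its queries and output begin with at most $T+1$ different strings $u$. Averaging over $u$ gives $(T+1)2^{-k}\ge1/4$. This completes Theorem 3. ∎

## Further remarks about results

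1. The assumption $h\ge0$ enters the error bound through $A\le B$. This inequality reflects a property of decomposable circuits: any string produced by a gate can be combined with any context of that gate, and the root gives the combination at least the product of their weights. A negative power reverses the comparison.

2. On structured circuits, $f$ has low rank across each split in the hierarchy, so $\ell_h$ row sampling (Cohen and Peng, 2015) is a natural alternative way to sparsify. General circuits and grammars need not have such a hierarchy, and our proof uses no rank bound.

3. All weights are formed from sums, products, quotients and powers of positive numbers, so there is no cancellation. For fixed $h$ and given particles, $b$-bit floating-point arithmetic changes them by a relative amount at most $\mathrm{poly}(N)\,2^{O(S)-b}$. Polynomially many bits therefore suffice to couple a rounded run to an exact one with exponentially small failure probability.

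4. We do not determine the best constant in the exponent, or whether the algorithms can be made deterministic. Our algorithms need the circuit itself, and give no guarantee for general neural language models.

## Facts and theorems used in analysis

**Lemma 1 (unbiasedness and independence).** For every $k$ and every gate $v$, the function $f_v^{(k)}$:

- is determined by the seeds of $v$ and its descendants;
- is not identically zero, and vanishes wherever $f_v$ does;
- satisfies $Ef_v^{(k)}(x)=f_v(x)$ for all $x$.

The hybrid functions at gates with pairwise disjoint scopes are mutually independent.

*Proof.* Scopes are nonempty, and a descendant's scope is contained in its ancestor's. Gates with disjoint scopes therefore have disjoint subcircuits, so the last claim follows from the first property.

We prove the three properties by induction along the order of the gates. Let $\phi$ be the result of applying the rule of $v$ to the hybrid functions of its children, with $\phi=f_v$ at an input. Then $\phi$ has all three properties. At a sum gate this follows from linearity and the positivity of the weights. At a product gate it follows because the two factors are independent and use disjoint coordinates.

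If $v$ is not among the first $k$ gates, then $f_v^{(k)}=\phi$. Otherwise $\phi=\bar f_v$ and $f_v^{(k)}=\tilde f_v$. Resampling uses the seed of $v$ and keeps a nonempty subset of the support. Its conditional mean is $\hat Z_vf_v^{1-h}q_v=\bar f_v$. So all three properties are preserved. ∎

**Lemma 2 (contexts).** Relations (1), (2) and (3) hold. The function $\tilde c$ is not identically zero, and it vanishes wherever $c$ does.

*Proof.* Replace the function at $g$ by an arbitrary function $\phi(x)$. We claim that the root then computes
$$\phi(x)c(y)+r(x,y),$$
where $r\ge0$ does not depend on $\phi$.

We prove the corresponding statement at each ancestor of $g$ by induction, using paths that start at that ancestor. At a sum gate, the coefficients of $\phi$ in the children are added with the edge weights. A child whose subcircuit does not contain $g$ contributes only to the remainder. At a product gate, exactly one child has $g$ in its subcircuit, and both its coefficient and its remainder are multiplied by the function of the other child. This proves the claim. Taking $\phi=f_g$ gives (1).

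All ancestors of $g=g_k$ come after it in the order, so the same induction applies to hybrid circuit $k-1$, with coefficient $\tilde c$. There the choices $\phi=\bar f_g$ and $\phi=\tilde f_g$ give $f^{(k-1)}$ and $f^{(k)}$. Subtracting gives (2).

On any one path, $g$ and the side gates have pairwise disjoint scopes. By Lemma 1, $\bar f_g=f_g^{(k-1)}$ and the hybrid functions of these side gates are independent and unbiased. Taking expectations path by path gives (3). The support claims also follow path by path from Lemma 1. ∎

**Lemma 3 (error of an average).** Let $m\ge2$ and $s=m/(m-1)$. If $Y_1,\dots,Y_N$ are independent, identically distributed and nonnegative, with $\|Y_1\|_s\le B$, then
$$E\Big|\frac1N\sum_jY_j-EY_1\Big|\le3BN^{-1/m}.$$

*Proof.* This is a standard truncation argument. Assume $B>0$ and let $\tau=BN^{1/s}$. The variable $Y_1\mathbf 1[Y_1\le\tau]$ has second moment at most $\tau^{2-s}B^s$. Its centred average therefore has expected absolute value at most
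$$\sqrt{\tau^{2-s}B^s/N}=BN^{-1/m}.$$
The variable $Y_1\mathbf 1[Y_1>\tau]$ has mean at most $\tau^{1-s}B^s=BN^{-1/m}$. Its centred average has expected absolute value at most twice this. Adding the two bounds proves the lemma. ∎

**Lemma 4 (standard circuit constructions).**

(i) Multiplying $f$ by the indicator that some coordinates take given values yields either zero or a circuit with at most $S$ gates.

(ii) Summing out a proper subset of the coordinates yields a circuit with at most $S$ gates. One can compute $\sum_zf(z)$ and sample from $p$ in $O(S)$ steps.

(iii) On strings of length $n$, an HMM with $d$ states has a circuit with $O(nd(d+|\Sigma|))$ gates. A PCFG in Chomsky normal form with $G$ rules, which gives this length positive probability, has a circuit with $O(Gn^3)$ gates.

*Proof.* A scalar multiple $af_u$ is the sum gate $(a/2)f_u+(a/2)f_u$.

For (i), set the inconsistent inputs to zero, propagate the zeros, and discard zero or unreachable gates.

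For (ii), replace the inputs on the summed coordinates by 1. Summation passes through sum gates and factorises at product gates, and gates left with empty scope become scalar multipliers. Summing out every coordinate gives the total mass of each gate. To sample, descend from the root, taking both children at a product, and one child at a sum with probability proportional to its weighted mass.

For (iii), write out the forward recursion of the HMM or the inside recursion of the grammar, omitting zero terms. The inside recursion is
$$f_{A,i,j}=\sum_{A\to BC}\ \sum_{l=i}^{j-1}\Pr(A\to BC)\,f_{B,i,l}\,f_{C,l+1,j},\qquad f_{A,i,i}=\sum_\sigma\Pr(A\to\sigma)\mathbf 1[z_i=\sigma].$$
In both recursions, sums combine equal scopes and products combine disjoint ones. ∎

**Hypothesis 5 (randomised Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017).** There are $\beta,\gamma>0$ with the following property. Given a 3-CNF formula with $n$ variables and $O(n)$ clauses, no randomised algorithm running in time $O(2^{\beta n})$ distinguishes, with probability $2/3$, the case that it is satisfiable from the case that every assignment violates at least a $\gamma$ fraction of its clauses.

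This hypothesis is used only in Theorem 3(b).
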